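# The Price of Uncoordinated Weights in Distributed Fictitious Play over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed fictitious play, agents track each other's empirical frequencies by weighted averaging over a time-varying network. Convergence does not require the agents to coordinate their weights. We determine how much speed such coordination buys. We consider $n$ agents on undirected networks that are connected over windows of fixed length, and deterministic weight rules that use neither past neighborhoods nor the estimates themselves. Suppose that neighbors are anonymous and that each agent announces one of $s$ symbols before choosing its weights. The optimal worst-case tracking error at time $t$ is then $\Theta(n^{2+1/s}/t)$ for time-invariant rules. If agents share a clock and $s$ is fixed, it is $n^{2+1/(2^s-1)}/t$ up to factors polylogarithmic in $n$. Without announcements it is $n^3/t$ up to such factors, even if agents use both the clock and the identities of their neighbors. The same exponents govern the time to reach the Nash equilibrium of a two-action game with identical payoffs.

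## I. Introduction

Agents that optimize a common objective over a network must predict the actions of agents they cannot observe. In distributed fictitious play (D-FP) they do so by averaging their neighbors' estimates of empirical action frequencies [1]–[4]. Arefizadeh and Eksin [1] showed that on time-varying networks the estimation error is $O(\log t/t)$, which is small enough for convergence to the set of Nash equilibria (NE). Their main point is that row stochastic weights suffice, so agents need not coordinate their weights. The constant in their estimate is exponential in the number of agents $n$.

Here we ask how far this estimate can be improved by choosing the weights well, and how the answer depends on coordination. We measure coordination by the number $s$ of symbols that an agent may use to describe its current degree to its anonymous neighbors. Thus $s=1$ means no coordination and $s=2$ means one bit per round. Rules are deterministic and use neither past neighborhoods nor the estimates. For a fixed connectivity window, the optimal worst-case error is $C/t$, with $C$ as follows (Theorem 1).

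| | $s=1$ | $s=2$ | $s=3$ | fixed $s$ |
|---|---|---|---|---|
| Time-invariant rules, up to constants | $n^3$ | $n^{5/2}$ | $n^{7/3}$ | $n^{2+1/s}$ |
| Rules with a clock, up to $O(\log^4 n)$ | $n^3$ | $n^{7/3}$ | $n^{15/7}$ | $n^{2+1/(2^s-1)}$ |

The clock helps even though the network may be chosen with full knowledge of the rule. It lets agents change the meaning of their symbols in every round. The network can respond at once, but the estimates cannot rearrange themselves as quickly. We also show that identities cannot replace coordination. If each agent chooses its weights as an arbitrary function of the time and the set of its current neighbors, then $C\ge n^3/\operatorname{polylog} n$ (Theorem 2).

The closest earlier results concern consensus and random walks. Equal-neighbor weights can take exponential time on time-varying undirected graphs [5], [6]. Metropolis weights, which use the exact degrees of neighbors, have hitting time $O(n^2)$ on fixed graphs [7]. Shimizu and Shiraga [8] extended this bound to connected time-varying graphs and proved $O(n^3)$ for maximum-degree weights. These upper bounds correspond to the two ends of our tradeoff. The lower bounds we know for broad classes of rules are quadratic [9], [10]. Cubic lower bounds are known for particular weights [11], [12], and the anonymous case $s=1$ is essentially the lollipop example [11]. Our contributions are the matching exponents for $s\ge2$ and the lower bound for rules that use identities and a clock.

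## II. Networked Multiagent Systems with Limited Coordination

Agents $\mathcal N=\{1,\dots,n\}$ act in rounds $t=1,2,\dots$. In D-FP, each agent best-responds to its estimates of the others' empirical frequencies.

### A. Communication

In round $t$, agents communicate over an undirected graph $\mathcal G(t)$. The set of neighbors of $i$, excluding $i$, is $\mathcal N(i,t)$.

**Assumption 1.** For a given integer $T\ge1$, the union of any $T$ consecutive graphs is connected.

**Remark 1.** This is the property in [1, Remark 1]. There it is deduced from the stronger condition that every recurring edge reappears within a bounded interval. Our upper bounds need only Assumption 1. The networks in our lower bounds are connected in every round. They also satisfy the stronger condition, with an interval that grows with $n$.

### B. Information Exchange and Belief Updates

It suffices to follow one action of one agent, say agent $n$. For $t\ge2$, let $f(t)$ be the frequency of this action in rounds $1,\dots,t-1$. Let $f(1)\in[0,1]$ be the common initial estimate. As in [1], the vector of estimates satisfies $x(1)=f(1)\mathbf 1$ and

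$$x(t+1)=W(t)\big(x(t)+(f(t+1)-f(t))e_n\big).\tag{1}$$

The matrix $W(t)$ is row stochastic, and its $i$th row is supported on $\mathcal N(i,t)\cup\{i\}$. Agent $n$ is stubborn, so row $n$ is $e_n^{\top}$.

A *rule* specifies the other rows, and may depend on $n$ and $T$. We consider two kinds.

- In an **$s$-signal rule**, each agent sends the same symbol from $\{1,\dots,s\}$ to all its neighbors. The symbol is a function of $t$ and the agent's current degree. The weight given to a neighbor is a function of $t$, that neighbor's symbol, and the multiset of symbols received. The rule is *stationary* if neither function depends on $t$.
- In an **identity-based rule**, no symbols are sent. Row $i$ is an arbitrary function of $i$, $t$ and the set $\mathcal N(i,t)$.

The *tracking constant* of a rule $R$ is

$$C(R)=\sup\ \limsup_{t\to\infty}\ t\max_i|x_i(t)-f(t)|,$$

where the supremum is over all action sequences, initial estimates, and networks satisfying Assumption 1.

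### C. D-FP with Threshold Weights

Our upper bounds use lists of thresholds $0<d_1\le\dots\le d_s$ with $d_s\ge n$. The *class* of an agent is the least $j$ such that its degree is at most $d_j$. The class of an edge is the larger of the classes of its endpoints.

**Algorithm 1 (Threshold weights).**

*Initialize.* Fix $p$ lists, to be used cyclically for $T$ rounds each.

*Iterate* ($t\ge1$).

(i) Each agent announces its class under the current list.

(ii) Each agent other than $n$ puts weight $1/(2d_j)$ on every incident edge of class $j$, and the remaining weight on itself.

(iii) Agents update their estimates by (1).

The same announcements serve for tracking all agents. The weights on neighbors and on oneself are bounded away from zero, as [1] requires.

## III. Convergence

We first reduce tracking to a property of products of weight matrices. We then bound this property from below and above, and collect the results in Theorems 1 and 2.

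### A. Preliminaries: Halving and Stalling

For $t\ge r$, define

$$q(t,r)=W(t-1)\cdots W(r)(\mathbf 1-e_n).$$

Thus $1-q_i(t,r)$ is the weight that agent $i$ has accumulated on agent $n$ since round $r$.

A rule *halves in $\tau$ rounds* if $q_i(r+\tau,r)\le1/2$ for all $i$, all $r$, and all networks satisfying Assumption 1. It *can be stalled for $\ell$ rounds* if, for every $r$, there are connected graphs $\mathcal G(r),\dots,\mathcal G(r+\ell-1)$ such that $q_i(r+\ell,r)\ge1/2$ for some $i$.

**Proposition 1.** *(a) If $R$ halves in $\tau$ rounds, then $|x_i(t)-f(t)|\le2\tau/(t-1)$ for all $i$ and $t\ge2$.*

*(b) If $R$ can be stalled for $\ell$ rounds, then $C(R)\ge\ell/4$.*

*Proof.* Since $W(r)e_n\ge e_n$, the quantity $q_i(t,r)$ is nondecreasing in $r$. Put $\pi_r=q_i(t,r)-q_i(t,r-1)\ge0$, with $q_i(t,0):=0$. Unrolling (1) and summing by parts gives

$$f(t)-x_i(t)=\sum_{r=1}^{t-1}\big(f(r+1)-f(r)\big)q_i(t,r)=\sum_{r=1}^{t-1}\pi_r\big(f(t)-f(r)\big).\tag{2}$$

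For (a), note that $|f(t)-f(r)|\le(t-r)/(t-1)$ and $q_i(t,r)\le2^{-\lfloor(t-r)/\tau\rfloor}$. The claim follows from $\sum_r\pi_r(t-r)=\sum_rq_i(t,r)\le2\tau$.

For (b), let $f(1)=0$ and let agent $n$ repeat the following pattern. It avoids the action for a long time, plays it until $f$ exceeds all its earlier values, and then plays it for $\ell$ more rounds. If the pauses are long enough, $f$ stays below $1/2$. Use stalling graphs in these last $\ell$ rounds and the complete graph at all other times.

At the end $t$ of each pattern, every term in the last sum of (2) is nonnegative. For $r\le t-\ell$ we have $f(t)-f(r)\ge f(t)-f(t-\ell)\ge\ell/(2(t-1))$. For some $i$, these indices have total weight $q_i(t,t-\ell)\ge1/2$. $\blacksquare$

Given a vector $\phi$, call $[W(t)\phi]_i-\phi_i$ the *drift* of agent $i$.

**Lemma 1.** *Let $M>0$, and let $\phi\in[0,M]^n$ have $\phi_n=M$ and a zero entry. Suppose that for each $t\in\{r,\dots,r+\ell-1\}$ there is a random connected graph under which every agent has expected drift at most $\kappa_t$. If $\sum_t\kappa_t\le M/2$, then some sequence of connected graphs gives $q_i(r+\ell,r)\ge1/2$ for some $i$.*

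*Proof.* Draw the graphs independently. Each $W(t)$ depends only on $t$ and $\mathcal G(t)$, so the matrices are independent. Since $Me_n\le\phi$,

$$M\,\mathbb E[\mathbf 1-q(r+\ell,r)]\le\mathbb E[W(r+\ell-1)]\cdots\mathbb E[W(r)]\,\phi\le\phi+\tfrac M2\mathbf 1.$$

Evaluate this at a zero entry of $\phi$. $\blacksquare$

Agents with $\phi_i=M$ have nonpositive drift, so they never need to be checked.

### B. Lower Bounds for Signal Rules

With few symbols, two very different degrees must look alike. We use the smaller degree to build a long chain and the larger one to hide its entrance.

**Proposition 2.** *There is an absolute constant $c>0$ such that, for all $n\ge64$ and $s\ge1$:*

*(a) every stationary $s$-signal rule can be stalled for at least $c\,n^{2+1/s}$ rounds;*

*(b) every $s$-signal rule can be stalled for at least $c\,n^{2+1/(2^s-1)}$ rounds.*

*Proof.* Split the agents into a *reservoir* $\mathcal R$ of size $\lfloor n/2\rfloor$, on which $\phi=0$, and a *chain* containing agent $n$.

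Both parts wire the reservoir in the same way, given a degree $D\le n/8$. Each of two reservoir agents $h_1,h_2$ is joined to fewer than $D$ prescribed chain agents, all of which will have degree two. We bring $h_1$ and $h_2$ to degree exactly $D$ using disjoint sets of further reservoir agents. A third agent $h_3$, outside these sets, is joined to every other reservoir agent except $h_1,h_2$. The roles in $\mathcal R$ are assigned by a uniformly random permutation.

The reservoir is connected. All neighbors of $h_1$ and $h_2$ have degree two, so they send the same symbol and each receives weight at most $1/D$. Let $\Sigma$ bound the sum, over all edges between the chain and the reservoir, of $\phi$ at the chain endpoint. Then every reservoir agent has expected drift at most

$$\Sigma/(D|\mathcal R|).\tag{3}$$

*(a)* Let $\mu=\lfloor(n/16)^{1/s}\rfloor\ge n^{1/s}/32$. Two terms of the sequence $2,2\mu,\dots,2\mu^s$ are degrees with the same symbol. Call them $d\le D$, so that $D/d\ge\mu$ and $D\le n/8$.

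Put $k=\lfloor n/(4d)\rfloor\ge n/(8d)$. Form a path $h_1,v_1,\dots,v_{2k}$, and attach $d-2$ pendant agents to each $v_i$ with $i$ even. This uses $kd\le n/4$ chain agents. The remaining chain agents continue the path, which ends at agent $n$. Set $\phi=i$ at $v_i$ and its pendant agents, and $\phi=M:=2k$ on the continuation.

For $i<2k$, the two path neighbors of $v_i$ send the same symbol. They receive equal weights, so $v_i$ has zero drift. Pendant agents also have zero drift. By (3) with $\Sigma=1$ and Lemma 1, the rule can be stalled for $kD|\mathcal R|\ge\mu n^2/24$ rounds.

With $d=D=2$, this construction does not need stationarity. It stalls every signal rule for at least $n^2/24$ rounds.

*(b)* Let $\mu=\lfloor\frac12(n/16)^{1/(2^s-1)}\rfloor$. If $\mu\le1$, then $n^{1/(2^s-1)}<64$ and the last observation suffices. Otherwise consider the degrees

$$\Delta_0=2,\qquad\Delta_{j+1}=\mu\Delta_j^2,\qquad\text{so that}\quad\Delta_s=2(2\mu)^{2^s-1}\le n/8.$$

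In every round, two of these $s+1$ degrees have the same symbol. Write them as $d=2k$ and $D\ge\mu d^2$, and note that $k\le\sqrt n/8$. The pair may change with $t$, so we need one vector $\phi$ that works for all pairs.

Give the chain agents positions $1,\dots,\lceil n/2\rceil$, with agent $n$ last. Give reservoir agents position $0$. At position $i$, set $\phi=\min\{i,M\}$, where $M=\lfloor n/4\rfloor$.

Draw $\omega$ uniformly from $\{0,\dots,k\}$, and call the positions $\omega+(k+1),\ \omega+2(k+1),\dots$ *hubs*. Add the following edges.

- Positions $1,\dots,\omega$ are joined to $h_1$ and $h_2$.
- Positions $\omega+1,\dots,\omega+k$ are joined to $h_1$ and the first hub.
- Each position between two consecutive hubs is joined to both.
- Positions after the last hub are joined to it.

The graph is connected. Every hub except the last has degree $d$, and the last hub lies beyond position $M+2k$.

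Consider a position $1\le i<M$. Since $\phi$ never exceeds the position and equals it at $i$, it suffices to bound the drift of the position. If $i$ is a hub, its neighbors all have degree two and lie symmetrically around it, so this drift is zero. Otherwise $i$ has two neighbors, each of degree $d$ or $D$. It gives both the same weight $\alpha$, which does not depend on $\omega$. We now sum the drift over the $k+1$ values of $\omega$.

If $i>k$, then $i$ is a hub for one value. For each $a=1,\dots,k$ there is one value for which its upper neighbor is at $i+k+1-a$ and its lower neighbor is at $i-a$ or $0$. The sum is at most $\alpha\sum_{a=1}^k(k+1-2a)=0$.

If $i\le k$, the positions of its two neighbors add up to at most $2k$ for the $i$ values $\omega<i$, and to $0$ otherwise. The sum is at most $\alpha\big(2ki-2i(k+1)\big)\le0$.

So all chain agents have nonpositive expected drift. In (3) we may take $\Sigma=2\sum_{i\le d}i\le2d^2$, which gives $\kappa_t=2/(\mu|\mathcal R|)$. By Lemma 1, the rule can be stalled for $\lfloor\mu M|\mathcal R|/4\rfloor$ rounds, and this has the required order. $\blacksquare$

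In both constructions, every agent within distance two of agent $n$ has $\phi=M$. The bounds therefore remain valid if these agents may choose arbitrary weights.

### C. Convergence of Beliefs under Threshold Weights

For a list of thresholds and a graph $H$, let $w_{ik}$ be the resulting edge weights, and put

$$Q_H(y)=\sum_{\{i,k\}\in H}w_{ik}(y_i-y_k)^2.$$

The next lemma is a quadratic Lyapunov argument of the kind used in [12].

**Lemma 2.** *Suppose that for every $y\in[0,1]^n$ with $y_n=0$ and $\max_iy_i\ge1/2$, one of the $p$ lists satisfies $Q_H(y)\ge\gamma$ for all connected $H$. Then Algorithm 1 halves in at most $pT(1+npT^2/\gamma)$ rounds.*

*Proof.* Write $Q_t=Q_{\mathcal G(t)}$, with the list of round $t$. Let $P$ be the symmetric stochastic matrix with the edge weights of that round. Its diagonal is at least $1/2$, so $0\preceq P\preceq I$. Hence $Q_t(y)=y^{\top}(I-P)y\le\|y\|^2$. If $y_n=0$, then $W(t)y$ is $Py$ with its last entry set to zero. Therefore

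$$\|W(t)y\|^2\le\|y\|^2-Q_t(y),\qquad\|W(t)y-y\|^2\le Q_t(y).\tag{4}$$

Let $y(t)=q(t,r)$. Consider a full cycle of $pT$ rounds that starts at time $t_0$ with $\max_iy_i(t_0)>1/2$. Let $A$ be the sum of $Q_t(y(t))$ over the cycle. For every $t$ in the cycle, the triangle inequality and (4) give

$$\sqrt{Q_t(y(t_0))}\le\sqrt{Q_t(y(t))}+\|y(t)-y(t_0)\|\le\sum_{t'=t_0}^{t}\sqrt{Q_{t'}(y(t'))}\le\sqrt{pTA}.$$

Take the list supplied by the hypothesis for $y(t_0)$. Let $H$ be the union of the graphs in the $T$ rounds of the cycle that use this list. Passing to $H$ can only increase degrees, and so can only decrease the weight of an existing edge. Summing over these $T$ rounds gives $\gamma\le Q_H(y(t_0))\le pT^2A$.

By (4), the cycle reduces $\|y\|^2$ by at least $\gamma/(pT^2)$. Initially $\|y\|^2\le n$, so there are at most $npT^2/\gamma$ such cycles. The first full cycle starts within $pT$ rounds, and $\max_iy_i(t)$ never increases. $\blacksquare$

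**Proposition 3.** *With suitable lists, Algorithm 1 is*

*(a) a stationary $s$-signal rule that halves in $O(T^3n^{2+1/s})$ rounds;*

*(b) an $s$-signal rule that halves in $O(s3^sT^3n^{2+1/(2^s-1)}\log^4n)$ rounds.*

*The implied constants are absolute.*

*Proof.* Fix $y$ as in Lemma 2.

*(a)* We round the degrees in the standard argument for Metropolis weights [7]. Use the single list $d_j=n^{j/s}$. In a connected graph $H$, take a shortest path from agent $n$ to an agent maximizing $y$. No agent has more than three neighbors on this path, so the degrees along it sum to at most $3n$. Hence $\sum1/w_{ik}\le12n^{1+1/s}$ along the path. By Cauchy–Schwarz, $Q_H(y)\ge1/(48n^{1+1/s})$, and Lemma 2 applies with $p=1$.

*(b)* Put $\lambda=\max\{2,n^{1/(2^s-1)}\}$ and $\lambda_j=\lambda^{2^j-1}$. Then $\lambda_0=1$, $\lambda_j=\lambda\lambda_{j-1}^2$ and $\lambda_s\ge n$. For each power of two $m\le n$, use the list

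$$d_j=K\lambda_j\quad(j=1,\dots,s),\qquad K=12sn/m.$$

There are $p=\lfloor\log_2n\rfloor+1$ lists.

*Choice of the list.* Sort the entries of $y$, and let $g_1\ge\dots\ge g_{n-1}$ be the gaps between consecutive entries, in decreasing order. The gaps sum to at least $1/2$, and those with indices in $[m,2m)$ sum to at most $mg_m$. So some power of two $m$ satisfies

$$\delta:=g_m\ge1/(2pm).$$

We use the list for this $m$, which depends only on $y$.

*Sparse representatives.* Cutting at the $m$ largest gaps splits the agents into $m+1$ groups. Values in different groups differ by at least $\delta$. Let $H$ be connected. In each group, choose a *representative* that has a neighbor in another group. From now on, distances and edge lengths mean differences in $y$.

Call a representative *sparse* if, for every $j=1,\dots,s-1$, at most $d_j/2$ agents lie within $\lambda_j\delta$ of it. Any agent is within $\lambda_j\delta$ of at most $2\lambda_j+1\le3\lambda_j$ representatives. So the condition for a given $j$ fails for at most $3\lambda_jn/(d_j/2)=m/(2s)$ representatives. At least $m/2$ representatives are therefore sparse.

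*Counting long edges.* Call an edge of class $j$ *long* if its length is at least $\lambda_{j-1}\delta/4$. Whatever its class, a long edge contributes to $Q_H(y)$ at least

$$\frac{\lambda_{j-1}^2\delta^2}{32K\lambda_j}=\frac{\delta^2}{32K\lambda}.\tag{5}$$

Call an agent of class $j\ge2$ *exposed* if it is within $\lambda_{j-1}\delta/2$ of a sparse representative. Let $Z$ be the number of long edges, and let $V_j$ be the total degree of the exposed agents of class $j$. Put $S_j=2Z+\sum_{j'>j}V_{j'}$.

An exposed agent of class $j$ has more than $d_{j-1}$ neighbors. By sparseness, at least half of its edges have length greater than $\lambda_{j-1}\delta/2$. If such an edge is not long, then its other endpoint has some class $j'>j$. The distance from that endpoint to a sparse representative is at most

$$\lambda_{j'-1}\delta/4+\lambda_{j-1}\delta/2\le\lambda_{j'-1}\delta/2,$$

so it is exposed too. Counting incidences gives $V_j/2\le S_j$. Hence $S_{j-1}\le3S_j$, and since $S_s=2Z$, we get $S_1\le3^sZ$.

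Each sparse representative has an edge of length at least $\delta$. If this edge is not long, then it has some class $j\ge2$, and an endpoint of class $j$ is exposed. An edge serves at most two representatives, so $m/4\le S_1$. Thus $Z\ge m/(4\cdot3^s)$, and (5) yields

$$Q_H(y)\ge\frac{m^2\delta^2}{1536\,s3^sn\lambda}\ge\frac1{6144\,s3^sp^2n\lambda}.$$

Lemma 2 completes the proof. $\blacksquare$

### D. Optimal Tracking Constants

Propositions 1–3 give the following tradeoff.

**Theorem 1.** *Let Assumption 1 hold. There are absolute constants $c,c'>0$ such that, for all $n\ge64$ and $s\ge1$, the infimum over stationary $s$-signal rules satisfies*

$$c\,n^{2+1/s}\le\inf_RC(R)\le c'T^3n^{2+1/s},$$

*and the infimum over all $s$-signal rules satisfies*

$$c\,n^{2+1/(2^s-1)}\le\inf_RC(R)\le c's3^sT^3n^{2+1/(2^s-1)}\log^4n.$$

In particular, fix $T$ and ask for a tracking constant of $n^2\operatorname{polylog}n$. Stationary rules need $\Theta(\log n/\log\log n)$ symbols for this, while rules with a clock need only $\Theta(\log\log n)$.

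Proposition 2 relies on agents treating indistinguishable neighbors equally. An identity-based rule has no such symmetry, and its preferences among neighbors may change in every round. Nevertheless, it gains at most a polylogarithmic factor over constant weights.

**Theorem 2.** *Let Assumption 1 hold. There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, every identity-based rule $R$ can be stalled for at least $c\,n^3/\log^{20}n$ rounds. Hence $C(R)=\Omega(n^3/\log^{20}n)$. The rule that gives weight $1/(2n)$ to every neighbor has $C(R)=O(T^3n^3)$.*

The last statement is the case $s=1$ of Propositions 3(a) and 1(a). The stalling bound is proved in the Appendix. We have not optimized the powers of $T$ or $\log n$.

## IV. Example

The tracking bounds carry over to the time needed to reach an equilibrium. Let each agent have actions $\{0,1\}$, and let the common objective be

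$$u(a)=a_n+\sum_{i<n}a_i(3a_n-2).$$

Action 1 is strictly dominant for agent $n$, and the unique NE is $(1,\dots,1)$. Let $f$ be the frequency with which agent $n$ plays 1, and take $f(1)=0$. Then $f(t)=1$ for $t\ge2$, and (2) gives $x_i(t)=1-q_i(t,1)$. An agent $i<n$ plays 1 if $x_i(t)>2/3$ and plays 0 if $x_i(t)<2/3$.

If all actions are observed, the NE is played from round 2. Under a rule that halves in $\tau$ rounds, it is played from round $2\tau+1$. Under a rule that can be stalled for $\ell$ rounds, there is a network on which some agent still plays 0 in round $\ell+1$. So the bounds of Theorems 1 and 2 also hold, up to absolute constants, for the worst-case time after which D-FP plays the NE of this game.

## V. Conclusion

Uncoordinated weights suffice for D-FP to converge. For the rules studied here, however, they cost a factor $n$ in the worst-case tracking error, up to logarithms, and identities and a clock do not remove this cost. One announced bit reduces the factor to $n^{1/2}$, or to $n^{1/3}$ with a clock. These exponents are optimal when neighbors are anonymous.

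Our lower bounds do not cover rules that combine identities with signals, remember past neighborhoods, inspect the estimates, or use randomness hidden from the network. We leave those cases open.

## Appendix

We prove the stalling bound in Theorem 2. The network will offset each agent's preferences by presenting its edges with different probabilities. Changing the probability of an edge affects both endpoints, so these corrections could accumulate along a chain. The following lemma supplies many chains along which they stay bounded.

**Lemma 3.** *Let $J\ge0$ be an integer and let $\Omega$ be a set of $N\ge2$ elements. Let $w(u,v)\in[2^{-J},2)$ for all distinct $u,v\in\Omega$. There are a nonempty set $U\subseteq\Omega$ and a function $\theta:U\to(0,\infty)$ such that every $u\in U$ has at least $N/(384(J+1)^4)$ successors in $U$. Here $v\ne u$ is a successor of $u$ if some multiplier $\nu\in[1,2^{49}]$ satisfies*

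$$\nu\,w(u,v)\ge\theta(u),\qquad\nu\,w(v,u)\le\theta(v).\tag{6}$$

*Proof of Theorem 2.* Let $n$ be large, and set

$$J=\lceil3\log_2n\rceil,\quad\rho=\frac1{384(J+1)^4},\quad b=\Big\lceil\frac{5\ln n}\rho\Big\rceil,\quad L=2^{50},\quad M=\Big\lfloor\frac{n-1}{4Lb}\Big\rfloor.$$

Fix $N=2MLb$ disjoint pairs of agents other than $n$, called *modules*. In each module, call one agent the *port* and the other the *anchor*.

*The partition.* Distribute the modules uniformly at random among $2ML$ labeled blocks of size $b$. The blocks form $L$ *lanes*. Each lane has $M$ blocks at level $0$ and one block at each level $1,\dots,M$. Agents in no module, including agent $n$, have level $M$. Let $\phi_i$ be the level of agent $i$. This partition is kept throughout the stalling period.

Define a *base graph* as follows.

- Each port is joined to its anchor.
- The anchors at each level form a clique. Agents in no module join the clique at level $M$.
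- In each lane, the ports at level $0$ form a clique.

The components of the base graph are exactly the levels.

*One round.* Fix $t$. For distinct modules $u,v$, consider the weight that the port of $u$ gives to the port of $v$ when its only neighbors are that port and its own anchor. Let $w(u,v)$ be this weight plus $n^{-3}$. Apply Lemma 3. The resulting $U$ and $\theta$ depend on $t$ but not on the partition.

Call the partition *good for $t$* if every block contains a successor of every $u\in U$. This fails with probability at most $n^2e^{-\rho b}\le n^{-3}$. In that case, add arbitrary edges between consecutive levels to connect the base graph, and take $\kappa_t=1$.

Next consider modules $v$ at level $0$ and $u$ at level $1$ of the same lane. Let $\beta(v,u)$ be the weight that the port of $v$ gives to the port of $u$ when the edge between them is added to the base graph. Let $B$ be the sum of $\beta(v,u)$ over all $LMb^2$ such pairs.

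To bound $\mathbb EB$, fix the two places in the partition occupied by $v$ and $u$. Condition on $v$ and on the unordered set formed by $u$ and the other $Mb-1$ level-$0$ modules of the lane. This determines the neighborhood of the port of $v$, and hence its weights. The module $u$ is still uniform in that set. Therefore $\mathbb E\beta(v,u)\le1/(Mb)$, and

$$\mathbb EB\le Lb.\tag{7}$$

Suppose now that the partition is good for $t$. In each lane, choose $u_M\in U$ at level $M$. For $k=M,\dots,2$, choose a successor $u_{k-1}$ of $u_k$ at level $k-1$ of that lane. The lane contains at least $M$ successors $v$ of $u_1$ at level $0$, and at least $M/2$ of them satisfy $\beta(v,u_1)\le2B/M$. Draw $u_0$ uniformly from the latter. Let $\nu_k$ be a multiplier in (6) for the pair $(u_k,u_{k-1})$.

Independently, draw one point $\xi$ uniformly from $\mathbb R/\mathbb Z$. In lane $l\in\{0,\dots,L-1\}$, add the edge between the ports of $u_k$ and $u_{k-1}$ exactly when

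$$\xi\in\Big[\frac lL+\frac k2,\ \frac lL+\frac k2+\frac{\nu_k}L\Big)\pmod1.$$

Since all multipliers are at least 1, for each $k$ these arcs cover the circle as $l$ varies. So the graph is connected. Since $\nu_k/L\le1/2$, no port receives two added edges.

For $1\le k<M$, the expected drift of the port of $u_k$, given $u_0$, is

$$\frac{\nu_{k+1}}L\big(w(u_k,u_{k+1})-n^{-3}\big)-\frac{\nu_k}L\big(w(u_k,u_{k-1})-n^{-3}\big).$$

By (6), $\nu_{k+1}w(u_k,u_{k+1})\le\theta(u_k)\le\nu_kw(u_k,u_{k-1})$, so this drift is at most $n^{-3}$. A port at level $0$ is selected with probability at most $2/M$, so its expected drift is at most $4B/M^2$. Every other agent is at level $M$ or has all its neighbors at its own level. We may thus take $\kappa_t=n^{-3}+4B/M^2$.

*Choice of the partition.* Averaging over the partition and using (7), we get for every $t$

$$\mathbb E\kappa_t\le2n^{-3}+4Lb/M^2\le5Lb/M^2.$$

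Let $\ell=\lfloor M^3/(10Lb)\rfloor$. For every starting round $r$, some partition satisfies $\sum_{t=r}^{r+\ell-1}\kappa_t\le M/2$, and Lemma 1 applies. Since $b=O(\log^5n)$, we have $\ell=\Omega(n^3/b^4)=\Omega(n^3/\log^{20}n)$. $\blacksquare$

### A. Technical Results

The proof of Lemma 3 borrows two ideas. One is to pass to a subgraph that maximizes a density ratio, in the spirit of [13]. The other is to fit a potential to antisymmetric edge data in the $\ell_1$ norm, as in ranking from pairwise comparisons [14].

*Proof of Lemma 3.* *Step 1: a graph with comparable weights and large bisections.* Give each $u$ an independent uniform label $e(u)\in\{-J,\dots,0\}$. Join $u$ and $v$ if $\lfloor\log_2w(u,v)\rfloor=e(u)$ and $\lfloor\log_2w(v,u)\rfloor=e(v)$. Each pair is joined with probability $(J+1)^{-2}$. Fix labels that give at least $N^2/(4(J+1)^2)$ edges.

Choose a nonempty induced subgraph $(V,E)$ that maximizes $\zeta=|E|/|V|^{3/2}$. Then $\zeta\ge\sqrt N/(4(J+1)^2)$. Since $|E|\le|V|^2$, we have $|V|^{1/2}\ge\zeta$, and so

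$$|E|/|V|\ge\zeta^2\ge N/(16(J+1)^4).\tag{8}$$

Let $S\subset V$ have size $\lfloor|V|/2\rfloor$. Both $S$ and $V\setminus S$ have at most $2|V|/3$ elements. By maximality of $\zeta$, together they span at most $\sqrt{2/3}\,|E|$ edges. So at least $|E|/6$ edges leave $S$.

*Step 2: a potential.* For $\{u,v\}\in E$, put $A(u,v)=\log_2w(u,v)-e(u)\in[0,1)$. For $\psi:V\to\mathbb R$, define the antisymmetric function

$$F(u,v)=A(u,v)-A(v,u)-\psi(u)+\psi(v).$$

Choose $\psi$ to minimize $\sum_E|F(u,v)|$. The minimum is attained, since this is a feasible linear program with a nonnegative objective.

For any set $S$, at least half of the edges with $u\in S$ and $v\notin S$ satisfy $F(u,v)\ge0$. Otherwise, lowering $\psi$ slightly on $S$ would reduce the objective. Comparison with $\psi=0$ also gives $\sum_E|\psi(u)-\psi(v)|\le2|E|$.

Partition $\mathbb R$ into half-open intervals of length 48 with a uniformly random offset. On average, at most $|E|/24$ edges have their two $\psi$-values in different intervals. Fix an offset for which this bound holds. Let $\bar\psi(u)\in[0,48)$ be the position of $\psi(u)$ within its interval, and set

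$$\theta(u)=2^{e(u)+\bar\psi(u)+1}.$$

Suppose that $\{u,v\}\in E$, that $F(u,v)\ge0$, and that $\psi(u)$ and $\psi(v)$ lie in the same interval. Then $\nu=\theta(u)/w(u,v)$ belongs to $[1,2^{49}]$, and

$$\nu\,w(v,u)/\theta(v)=2^{-F(u,v)}\le1.$$

So $v$ is a successor of $u$. Consequently, for every $S$ of size $\lfloor|V|/2\rfloor$, there are at least $|E|/12-|E|/24=|E|/24$ pairs with $u\in S$ and a successor $v\in V\setminus S$.

*Step 3: pruning.* Repeatedly delete an element of $V$ that has fewer than $|E|/(24|V|)$ successors among the remaining elements. If $\lfloor|V|/2\rfloor$ elements were ever deleted, they would form a set $S$ contradicting Step 2. So the process stops at a nonempty set $U$. By (8), every element of $U$ has at least $N/(384(J+1)^4)$ successors in $U$. $\blacksquare$
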